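# How Much Memory a Patient Decision-Maker Needs to Attain Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker chooses repeatedly between two actions with unknown stationary payoff distributions on $[0,1]$. She has no clock and discounts with factor $\delta$. Let $T=1/(1-\delta)$. We ask how much memory she needs for the ratio of her maximal regret to the value of minimax regret to tend to one as $\delta\to1$.

Remembering the last $n$ rounds is enough if and only if $n/\log T\to\infty$. A stochastic automaton with $m$ states is enough if $m/T\to\infty$, while for some $c>0$ every automaton with at most $cT$ states loses a fixed percentage. The right order of regret is cheaper: it takes only $O(\log T)$ rounds or $O(\sqrt T)$ states.

Both lower bounds follow from a general property of near-minimax behavior. A rule that has settled on one action must still be able to notice a fall in payoffs of order $1/\sqrt T$.

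JEL classification: D81, D83.

Keywords: minimax regret, two-armed bandit, bounded recall, stochastic automaton, worst case prior.

## 1 Introduction

A theory of choice without priors is more convincing when the behavior it recommends is simple. Schlag (2003) examines this for minimax regret in the discounted two-armed bandit. He finds that two rounds of memory, or a stochastic automaton with four states, attain minimax regret for all discount factors up to $(\sqrt5-1)/2\approx0.62$. His solution thus covers effective horizons $T=1/(1-\delta)$ of fewer than three rounds. The memory needed by a patient decision-maker, for whom learning matters most, is left open.

We answer this question in the limit $\delta\to1$, for two actions and for rules that cannot consult a clock. Minimax regret is then of order $1/\sqrt T$. Reaching this order is easy: sample the actions in pairs until one is far enough ahead, and then keep it. This takes $O(\sqrt T)$ states or $O(\log T)$ rounds of memory. But minimax regret selects among rules of the same order. We therefore require that the *ratio* of maximal regret to minimax regret tend to one.

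With $n$ rounds of memory this is possible if and only if $n/\log T\to\infty$. No constant multiple of $\log T$ is enough, and anything that grows faster is. For automata the critical number of states is of order $T$. Any number $m$ with $m/T\to\infty$ is enough, and a small constant multiple of $T$ is not. Removing the last constant factor from regret thus raises the number of states from at most order $\sqrt T$ to order $T$.

The lower bounds must separate two quantities of the same order, and we have a formula for neither. We proceed through a property that all near-minimax rules share. With positive probability such a rule tries both actions and then all but drops one. From then on it must keep watching the action it has retained, and return to the other if payoffs turn out slightly lower than they first appeared.

This is hard with little memory. A rule with $O(\log T)$ rounds of memory can count precisely only by writing the count into its own choices. It has too little room to do so while it almost always chooses the same action. An automaton can count, but it must do so relative to each of about $\sqrt T$ possible payoff levels, and each level costs about $\sqrt T$ states.

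Bandit rules that recall finitely many rounds go back to Robbins (1956), Isbell (1959), Smith and Pyke (1965) and Samuels (1968). Geiger et al. (2021) show how powerful it can be to store information in one's own choices. Cover and Hellman (1970) solve the long run problem for automata facing two known distributions. These papers evaluate rules in fixed decision problems, mostly without discounting. Recent work on bandits with limited space, such as Liau et al. (2018) and Huang et al. (2026), concerns the order of regret. Berg et al. (2024) survey inference with finite memory. Minimax regret without memory constraints is studied by Vogel (1960), Bather (1983), Berry and Fristedt (1985) and Kolnogorov (2011).

Two earlier results are closest in spirit. Garivier et al. (2016) show that exploring and then committing loses a constant factor in regret for fixed Gaussian problems. Leighton and Rivest (1986) show that estimating a probability to within $1/\sqrt T$ takes order $T$ states, and we adapt their method in Proposition 8. We know of no earlier result that locates the memory at which the value of minimax regret is asymptotically attained.

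Section 2 contains the setting and the theorem. Section 3 derives the general property. Section 4 applies it to limited memory and constructs the rules. Section 5 concludes.

## 2 Decision Problems, Rules and Memory

There are two actions, $a$ and $b$. In the *decision problem* $(p,q)\in[0,1]^2$ they yield payoff 1 with probabilities $p$ and $q$ and payoff 0 otherwise, independently across rounds. The *gap* is $\Delta=|p-q|$. Payoffs in $[0,1]$ are covered by the Bernoulli equivalent extension of Schlag (2003): a payoff $x$ is replaced on receipt by the outcome of a lottery that yields 1 with probability $x$, and only this outcome is remembered. Our lower bounds hold already for payoffs in $\{0,1\}$.

A *rule* $\phi$ assigns to each history of actions and payoffs a distribution of the next action. Let $A_t$ be the action in round $t$, let $\delta\in(0,1)$ and put $T=1/(1-\delta)$. *Regret* is

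$$L_\phi(p,q)=\frac{\Delta}{T}\sum_{t\ge1}\delta^{t-1}\Pr(A_t\text{ is the worse action}).$$

The value of *minimax regret* is $V=\inf_\phi\sup_{p,q}L_\phi(p,q)$. We use the following result of Berry and Fristedt (1985), stated in Schlag (2003, Proposition 1). There are a rule $\phi^*$ with maximal regret $V$ and a prior $Q$ on $[0,1]^2$, invariant under exchanging the actions, such that

$$\int L_\phi\,dQ\ge V\quad\text{for every rule }\phi. \tag{1}$$

A rule has *$n$ round memory* if the distribution of its next action is a fixed function of the *window*, which consists of the actions and payoffs of the last $n$ rounds. During the first $n$ rounds the window is the whole history.

An *automaton* has finitely many states, an initial distribution, a distribution over actions in each state, and a distribution of the next state given the state, action and payoff. None of these depends on the round. In both classes the rule may be tailored to $\delta$.

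Let $V_n^{\rm rounds}$ and $V_m^{\rm states}$ be the infimum of maximal regret over rules with $n$ round memory and over automata with at most $m$ states.

**Theorem 1** *Let $\delta\to1$ and let $n$ and $m$ depend on $\delta$.*

*(i) $V_n^{\rm rounds}/V\to1$ if and only if $n/\log T\to\infty$.*

*(ii) $V_m^{\rm states}/V\to1$ if $m/T\to\infty$. There is $c>0$ such that $V_m^{\rm states}\ge(1+c)V$ whenever $T\ge1/c$ and $m\le cT$.*

A sequence of rules, one for each $T$ in a sequence tending to infinity, is *asymptotically minimax* if its maximal regret is $(1+o(1))V$. Limits are taken as $T\to\infty$ unless stated otherwise, and $T$ is always assumed large. Constants never depend on $T$.

We write $N_a(t),N_b(t)$ for the numbers of choices of each action in the first $t$ rounds, and $\hat p(t),\hat q(t)$ for their average payoffs. We use the maximal form of Hoeffding's inequality. If $\bar X_j$ is the average of the first $j$ payoffs of an action with mean $p$, then

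$$\Pr\big(|\bar X_j-p|\ge d\text{ for some }j\ge j_0\big)\le2e^{-2j_0d^2}. \tag{2}$$

## 3 A General Property of Near-Minimax Behavior

Memory is unrestricted in this section.

### 3.1 Paired tests

The following rule is classical (cf. Vogel, 1960). The *paired test* $\sigma_k$ chooses $a,b,a,b,\dots$ and after each pair computes the difference $Z$ between the total payoffs of the two actions. Once $|Z|=k$ it chooses the leader forever. Let $\tau$ be the number of pairs sampled and $\pi$ the probability of selecting the worse action.

**Lemma 2** *Let $k\ge2$, $\Delta>0$ and $\beta=\min\{p,q\}(1-\max\{p,q\})$, so that $\beta\le1/4$. The selected action is independent of $\tau$, and*

$$E\tau\le\frac k\Delta,\qquad E\tau^2\le\frac{4k^2}{\Delta^2},\qquad \pi\le\frac1{2+4k\Delta},\qquad \Delta\pi\le\min\Big\{\frac\beta k,\frac1{k^2\Delta}\Big\}.$$

*Moreover $L_{\sigma_k}\le\Delta\pi+k/T$ and*

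$$\frac1{32\sqrt T}\le V\le\frac2{\sqrt T}. \tag{3}$$

**Proof.** The walk $Z$ moves towards the better action with probability $\beta+\Delta$ and away from it with probability $\beta$. Reflecting paths gives independence and $\pi=1/(1+(1+\Delta/\beta)^k)$, read as 0 if $\beta=0$. The bounds on $\pi$ follow from the linear and quadratic terms of the binomial expansion.

By Wald's identity $E\tau\le k/\Delta$, and the expected remaining time from any position is at most $2k/\Delta$. Hence $E\tau^2\le2\sum_{t\ge0}E(\tau-t)^+\le4k^2/\Delta^2$. The test itself contains $\tau$ choices of the worse action, which gives the bound on regret. Taking $k=\lceil\sqrt T\rceil$ gives the upper bound in (3).

For the lower bound take the two problems with $p+q=1$ and $\Delta=1/(4\sqrt T)$. Each round adds at most $3\Delta^2$ to the Kullback–Leibler divergence between them. By Pinsker's inequality the average probability of error is at least $1/4$ in each of the first $\lceil T\rceil$ rounds. These rounds carry more than half of the discount weight, so $V\ge\Delta/8$. ■

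Put $k_0=\lceil\sqrt T/1000\rceil$ and $\sigma=\sigma_{k_0}$, so that $k_0/T\le V/16$. By Lemma 2 there are positive constants $C_0,\zeta,M_0$ such that $L_\sigma\le C_0V$ everywhere and

$$L_\sigma(p,q)\le V/8\quad\text{unless } p,q\in[\zeta,1-\zeta]\text{ and }\Delta\le M_0/\sqrt T. \tag{4}$$

### 3.2 Smoothing the worst case prior

We replace $Q$ by a prior that is almost as hard and is locally flat in the common level of payoffs. Flat priors of this kind are familiar from the Gaussian problem (Kolnogorov, 2011).

Fix any sequence $\varepsilon=\varepsilon_T\to0$ with $\varepsilon\ge1/\log T$. A *band* is a prior described by a gap $\Delta$ and an interval $I$ of length $\varepsilon$. It draws $x$ uniformly from $I$ and then selects $(x+\Delta,x)$ or $(x,x+\Delta)$ with equal probability. We write $P_+$ and $P_-$ for probabilities conditional on these two cases.

**Lemma 3** *There are a constant $c_1>0$ and a mixture $\tilde Q$ of bands with the following properties.*

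*(i) Every rule has expected regret at least $(1-3\varepsilon)V$ under $\tilde Q$.*

*(ii) In every band the means lie in $[\varepsilon,1-\varepsilon]$ and $\Delta\ge1/(64\sqrt T)$.*

*(iii) With probability at least $c_1$ the band is* regular, *meaning that its means lie in $[\zeta/2,1-\zeta/2]$, that $\Delta\le M_0/\sqrt T$ and that $V\le(1-c_1)\Delta/2$.*

**Proof.** By (1), $L_{\phi^*}=V$ holds $Q$-almost surely. Hence $\Delta\ge V$ holds $Q$-almost surely. For such gaps the test $\sigma$ has $E\tau\le T/16$, so $E\delta^{2\tau}\ge1/2$ by Jensen's inequality. Also $\pi$ is bounded away from $1/2$, because $k_0\Delta$ is bounded away from zero. Therefore

$$L_\sigma\le\Delta\Big[\frac{1-E\delta^{2\tau}}{1+\delta}+\pi E\delta^{2\tau}\Big]\le(1-c)\frac\Delta2$$

for a constant $c\in(0,1)$. By (1) and $L_\sigma\le C_0V$, the set where $L_\sigma\ge(1-c/2)V$ has $Q$-probability at least $c/(2C_0)$. On this set $V\le(1-c/2)\Delta/2$, and (4) bounds the means and the gap.

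Now draw $(p,q)$ from $Q$ and independently $\mu$ uniformly from $[\varepsilon,2\varepsilon]$. Let $\tilde Q$ be the law of

$$\big((1-3\varepsilon)p+\mu,\ (1-3\varepsilon)q+\mu\big).$$

As $Q$ is symmetric, this is a mixture of bands, and (ii) and (iii) follow.

For fixed $\mu$, someone facing $(p,q)$ can simulate the new problem by turning each payoff $X$ into a success with probability $(1-3\varepsilon)X+\mu$. The better action is the same and the gap is multiplied by $1-3\varepsilon$. So (i) follows from (1). ■

For the rest of this section fix an asymptotically minimax sequence of rules. Let $P$ be the joint law of the band, the problem and the play under $\tilde Q$.

### 3.3 Experimentation comes to an end

Say that an action *trails at level $\kappa$* after round $t$ if $N_a(t),N_b(t)\ge\kappa T$ and its average payoff is at least $1/(128\sqrt T)$ below that of the other action. It is essential that the next bound does not depend on $J$.

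**Lemma 4** *For each $\kappa>0$ there is $C(\kappa)$ such that for every fixed $J$,*

$$\limsup\frac1T\sum_{t<JT}P(A_{t+1}\text{ trails at level }\kappa\text{ after round }t)\le C(\kappa).$$

**Proof.** Let $r_t$ be the expected loss in round $t+1$ relative to the better action. Let $r_t^*\le r_t$ be the corresponding loss of the action with the higher posterior mean after round $t$.

One could follow the rule for $t$ rounds and then choose the latter action forever. By Lemma 3(i) this gains at most $o(V)$. Hence, uniformly in $t<JT$,

$$(1-\delta)\sum_{s\ge t}\delta^{s-t}r_s\le r_t^*+o(V).$$

Sum over $0\le t<JT$ and keep only the terms with $s<JT$. The coefficient of $r_s$ is $1-\delta^{s+1}$, so

$$\sum_{t<JT}(r_t-r_t^*)\le\sum_{s\ge0}\delta^{s+1}r_s+o(TV)\le(2+o(1))\sqrt T. \tag{5}$$

Fix $t<JT$. Let $F$ be the event that $a$ trails after round $t$ and $A_{t+1}=a$. We claim that in every band

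$$P_+(F)\le\rho P_-(F)+\mathrm{err},\qquad \Delta\cdot\mathrm{err}=o(T^{-1/2}), \tag{6}$$

uniformly in the band and in $t$, where $\rho<1$ depends only on $\kappa$.

Put $d=T^{-0.45}$. By (2), outside an event of probability $o(1/T)$, both averages are within $d$ of their means once both counts reach $\kappa T$. If $\Delta>2d$, this already proves (6).

Let $\Delta\le2d$ and fix a history in $F$ with counts $N_a,N_b$. Compare

$$(p,q)=(x+\Delta,x)\quad\text{with}\quad(p',q')=(x',x'+\Delta),\qquad x'=x+\Delta\frac{N_a-N_b}{t}.$$

Then $p+p'=q+q'$ and $N_b(q'-q)=-N_a(p'-p)=2\Delta N_aN_b/t$. The derivative of the log likelihood with respect to the mean $y$ of $a$ is $N_a(\hat p-y)/(y(1-y))$, and similarly for $b$. Suppose the averages are within $d$ of $(p,q)$. Integrating these derivatives shows that the log likelihood ratio of $(p',q')$ to $(p,q)$ is

$$\frac{2\Delta N_aN_b}{t\,x(1-x)}(\hat q-\hat p)+O(JTd^3/\varepsilon^2).$$

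The error tends to zero. Since $N_aN_b/t\ge\kappa T/2$, the first term is at least $\kappa/2048$.

For each history the map $x\mapsto x'$ is a translation. It stays in $I$ unless $x$ is within $\Delta$ of an endpoint. Integrating over $x$ and summing over histories proves (6), with $\rho=e^{-\kappa/4096}$ and $\mathrm{err}=2\Delta/\varepsilon+o(1/T)$.

Within a band $E[(q-p)1_F]=\frac\Delta2(P_-(F)-P_+(F))$. Replacing $a$ by $b$ on $F$ cannot bring the loss below $r_t^*$. So (6) and Lemma 3(ii) give

$$r_t-r_t^*\ge E[(q-p)1_F]\ge\frac{1-\rho}{1+\rho}\cdot\frac{P(F)}{64\sqrt T}-o(T^{-1/2}).$$

The same holds with the actions exchanged. Now apply (5). ■

The processes $s\mapsto N_a(sT)/T$ and $s\mapsto N_b(sT)/T$, interpolated linearly, are nondecreasing and 1-Lipschitz. Pass to a subsequence along which they converge in law, uniformly on compact sets and jointly with the indicator that the band is regular. Denote the limit by $(\nu_a,\nu_b,\chi)$.

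**Lemma 5** *With positive probability $\chi=1$ and $0<\min\{\nu_a(\infty),\nu_b(\infty)\}<\infty$.*

**Proof.** We first show that the minimum is finite almost surely. Suppose both limits are infinite with probability $3c>0$. By (2) and Lemma 3(ii) there is $K\ge1$ such that, outside an event of probability $c$, the worse action trails at level 1 whenever both counts exceed $KT$.

Given any $K'$ we can find $s<J$ such that, with probability above $2c$, both limit processes exceed $K$ at time $s$ and both grow by more than $K'$ between $s$ and $J$. The same then holds for large $T$. Lemma 4 gives $cK'\le C(1)$, which is false for large $K'$.

Next fix a regular band and let $U_t=\{\min\{N_a(t),N_b(t)\}<\kappa T\}$. Consider an event determined by the first $t$ rounds and $A_{t+1}$.

If it is contained in $\{N_b(t)<\kappa T\}$, it depends on at most $\kappa T$ payoffs of $b$. By Pinsker's inequality its probabilities under $(x+\Delta,x)$ and $(x+\Delta,x+2\Delta)$ differ by $O(\sqrt\kappa)$. If it is contained in $\{N_a(t)<\kappa T\}$, compare with $(x-\Delta,x)$ instead. Averaging over $x$ and using $\Delta/\varepsilon\to0$, we find that $P_+$ and $P_-$ differ by at most $C\sqrt\kappa+o(1)$ on such events within $U_t$. Here $C$ is an absolute constant.

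Hence the probability of error in round $t+1$ is at least $\frac12P(U_t\mid\text{band})-C\sqrt\kappa-o(1)$. The events $U_t$ decrease, so for fixed $s$,

$$(1+o(1))V\ge\Delta(1-e^{-s})\Big[\tfrac12P(U_{\lceil sT\rceil}\mid\text{band})-C\sqrt\kappa-o(1)\Big].$$

Recall that $V\le(1-c_1)\Delta/2$. For small $\kappa$ and large $s$ it follows that $P(U_{\lceil sT\rceil}\mid\text{band})\le1-c_1/2$. So with probability at least $c_1^2/2$ we have $\chi=1$ and $\nu_a(s),\nu_b(s)\ge\kappa$. ■

### 3.4 The result

After exchanging the names of the actions if necessary, Lemma 5 gives $0<\kappa<K$ and $c>0$ such that

$$\Pr(\chi=1,\ \kappa<\nu_b(\infty)<K)>3c. \tag{7}$$

To measure whether the rule has settled on $a$, imagine an observer who starts a *watch* after a history $e$. The watch has parameters $\lambda$ and $J$. After each choice of $b$ it ends in an *alarm* with probability $1/(\lambda T)$. After each round without an alarm it ends *quietly* with probability $1/(JT)$. The observer does not affect play.

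Let $h_e(p,q)$ be the probability of a quiet ending when the rounds after $e$ are governed by $(p,q)$. A value near one means that $b$ is likely to be chosen much less often than $\lambda T$ times over the next $JT$ or so rounds.

**Proposition 6** *Consider an asymptotically minimax sequence of rules, and let $\varepsilon\to0$ with $\varepsilon\ge1/\log T$. Along a subsequence, and with a suitable naming of the actions, there are constants $c,u>0$ such that the following holds with $w=u/\sqrt T$.*

*For every $\lambda\in(0,1]$ there is $J$ such that, for all large $T$, there are a number $d$ with $|d|\le M_0/\sqrt T$ and a set $X$ of Lebesgue measure at least $c\varepsilon$ with this property. For every $q\in X$ and $p=q+d$, both means lie in $[\zeta/2,1-\zeta/2]$, and some history $e$ of positive probability and length at least $T$ satisfies*

$$h_e(p,q)\ge\tfrac34\qquad\text{and}\qquad h_e(p-w,q-w)\le\tfrac14. \tag{8}$$

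**Proof.** Take $\kappa,K,c$ from (7). Put $K_1=K+32/c$. Choose $K_2$ with $K_1/K_2^2\le c/32$, and then $u$ with $(\kappa u-K_2)/K_1\ge M_0+2$. None of these depends on $\lambda$.

Given $\lambda$, choose $s_0\ge1$ so large that

$$\Pr(\chi=1,\ \kappa<\nu_b(s_0)<K)>3c,\qquad \Pr\Big(\nu_b(s_0)\le K,\ \nu_b(\infty)-\nu_b(s_0)\ge\frac{c\lambda}{16}\Big)<\frac c{16}.$$

The second condition can be met because every nondecreasing path eventually leaves the event in question. Put $t_0=\lceil s_0T\rceil$. Let $e$ be the history of the first $t_0$ rounds, and let $F$ be the event that the band is regular and $\kappa T<N_b(t_0)<KT$. Then $P(F)\ge3c$ for large $T$.

*The first inequality in (8).* For fixed $J$ the length of the watch divided by $T$ is tight. The first $c\lambda T/16$ choices of $b$ cause an alarm with probability at most $c/16$. Hence $\limsup P(F,\text{alarm})\le c/8$. By Markov's inequality, for large $T$,

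$$P\big(F,\ h_e(p,q)<\tfrac34\big)\le c. \tag{9}$$

*The second inequality in (8).* On regular bands define two further laws of play. Under $P'$ the first $t_0$ rounds are governed by $(p,q)$ and later rounds by $(p-w,q-w)$. Under $P''$ all rounds are governed by $(p-w,q-w)$.

Let $G>t_0$ be the round in which the watch would end if alarms were ignored. It is independent of play, and its atoms are at most $1/(JT)$. Define

$$F^*=\Big\{\text{the band is regular},\ \ \kappa T\le N_b(G)\le K_1T,\ \ \hat q(G)\ge p-w+\frac2{\sqrt T}\Big\}.$$

The expected number of choices of $b$ during the watch is at most $\lambda T\le T$. So this number exceeds $32T/c$ with probability at most $c/32$. By Kolmogorov's inequality, outside another event of probability $c/32$, all centered partial sums of the first $K_1T$ payoffs of $b$ are at least $-K_2\sqrt T$.

Under $P'$ and outside these two events, $F$ and a quiet ending imply $N_b(G)\le K_1T$ and

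$$\hat q(G)\ge q-w+\frac{\kappa Tw-K_2\sqrt T}{K_1T}\ge p-w+\frac2{\sqrt T}.$$

Consequently

$$E[1_Fh_e(p-w,q-w)]=P'(F,\text{quiet})\le P'(F^*)+c/16. \tag{10}$$

Now work under $P''$. For large $J$, the event $F^*$ implies one of the following.

1. $G\le\sqrt J\,T$. This has probability at most $J^{-1/2}$.
2. $N_a(G)\ge(\sqrt J-K_1)T$ and $\hat p(G)>p-w+1/\sqrt T$. By (2) this has probability at most $2e^{-2(\sqrt J-K_1)}$.
3. Round $G+1$ is one of the first $K_1T+1$ choices of $b$. This has probability at most $K_1/J+o(1)$.
4. The band is regular, $a$ trails at level $\kappa$ after round $G$, and $A_{G+1}=a$.

Shifting a band by $w$ changes it by $w/\varepsilon=o(1)$ in total variation. So by Lemma 4 the last event has probability at most $C(\kappa)/J+\Pr(G\ge J'T)+o(1)$ for every fixed $J'$. Letting $J'\to\infty$, we conclude that $\limsup_TP''(F^*)\to0$ as $J\to\infty$.

The density of $P'$ with respect to $P''$ involves only the first $t_0$ rounds. Its second moment is at most $(1+Cw^2)^{t_0}$, with $C$ depending only on $\zeta$. This is bounded independently of $T$ and $J$. By the Cauchy–Schwarz inequality we can therefore fix $J$ with $\limsup P'(F^*)\le c/16$. Then (10) gives, for large $T$,

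$$P\big(F,\ h_e(p-w,q-w)>\tfrac14\big)\le c.$$

Together with (9), this shows that $F$ and (8) hold with probability at least $c$. They therefore hold with conditional probability at least $c$ under $P_+$ or $P_-$ for some regular band. This band supplies $d$ and $X$. ■

## 4 Limited Memory

### 4.1 Necessary conditions

#### 4.1.1 Round memory

**Proposition 7** *No sequence of rules with $n=O(\log T)$ round memory is asymptotically minimax.*

The proof bounds the movement of a martingale on a set of small measure. The use of a convex function for this purpose is a discrete version of the occupation time argument behind Tanaka's formula.

**Proof.** Suppose there is such a sequence. Choose a constant $\eta>0$ so small that at most $T^{1/4}$ action sequences of length $n$ contain at most $\eta n$ choices of $b$. This is possible by the entropy bound on binomial coefficients.

Fix $\lambda$ and $J$. After $n$ rounds, $h_e$ depends on $e$ only through the window. We show that, uniformly over starting windows and over $p,q\in[\zeta/4,1-\zeta/4]$,

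$$\Big|\frac{d}{dy}h_e(p+y,q+y)\Big|_{y=0}\le\frac4\zeta\Big(\sqrt{\lambda/\eta}+o(1)\Big)\sqrt T. \tag{11}$$

Count rounds from the start of the watch. Let $H_t$ be the conditional probability of a quiet ending after $t$ rounds. While the watch is running, $H_t$ is the value of $h$ at the current window. The process $H$ is a martingale in $[0,1]$, so its increments $D_t=H_t-H_{t-1}$ satisfy $\sum_tED_t^2\le1$.

Differentiating the linear equations for absorption probabilities shows that the derivative in (11) equals $\sum_tE[\xi_tD_t]$. Here $\xi_t$ is the derivative of the log probability of the payoff in round $t$. It has conditional mean zero and $|\xi_t|\le4/\zeta$. So it suffices to bound $\sum_tE|D_t|$. By the Cauchy–Schwarz inequality, any random set of rounds with expected size $S$ contributes at most $\sqrt S$ to this sum.

Call round $t+1$ of the watch *calm* if $t\ge n$ and the window after round $t$ contains at most $\eta n$ choices of $b$. Each choice of $b$ lies in at most $n$ windows, and the watch contains at most $\lambda T$ such choices in expectation. So the rounds that are not calm number at most $n+\lambda T/\eta$ in expectation. They account for the main term in (11).

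Put $\omega=\log T$, $r=1/(\omega\sqrt T)$ and $R=T^{-2/5}$. Rounds with $|D_{t+1}|\le r$ contribute at most $JTr=o(\sqrt T)$. It remains to show that the expected number of calm rounds with $|D_{t+1}|>r$ is $o(T)$.

Generate payoffs from independent uniform variables, one per round, with a success when the variable is below the mean of the chosen action. Given the variables of rounds $t-n+1,\dots,t$, the actions in the window determine its payoffs. Let $Y_t$ be the set of values of $h$ at the resulting windows with at most $\eta n$ choices of $b$. Then $Y_t$ has at most $T^{1/4}$ elements, is independent of the first $t-n$ rounds, and has a law that does not depend on $t$. If round $t+1$ is calm, then $H_t\in Y_t$.

Call a point $z$ *heavy* if $\Pr(\operatorname{dist}(z,Y_t)\le R)\ge1/\omega$. Let $\Gamma$ be the set of points within $2R$ of a heavy point. Each point of $\Gamma$ is within $3R$ of $Y_t$ with probability at least $1/\omega$. By Fubini's theorem its Lebesgue measure satisfies

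$$|\Gamma|\le6R\,\omega T^{1/4}.$$

A calm round with $|D_{t+1}|>r$ is of one of three kinds.

(a) $|H_t-H_{t-n}|>R$. Martingale increments are orthogonal, so by Chebyshev's inequality the expected number of these rounds is at most $n/R^2=o(T)$.

(b) $|H_t-H_{t-n}|\le R$ and $H_{t-n}$ is not heavy. Given the first $t-n$ rounds, this has probability at most $1/\omega$. The expected number of these rounds is at most $JT/\omega=o(T)$.

(c) $|H_t-H_{t-n}|\le R$ and $H_{t-n}$ is heavy. Then $[H_t-R,H_t+R]\subset\Gamma$. Define $\psi$ on $[0,1]$ by $\psi(0)=\psi'(0)=0$ and $\psi''=1_\Gamma$. It is convex and $0\le\psi\le|\Gamma|$. The terms

$$\psi(H_{t+1})-\psi(H_t)-\psi'(H_t)D_{t+1}$$

are nonnegative, and their expectations sum to at most $|\Gamma|$. In a round of this kind the term is at least $r^2/2$, since $r\le R$. So the expected number of these rounds is at most $2|\Gamma|/r^2\le12\omega^3T^{17/20}=o(T)$.

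This proves (11). Now apply Proposition 6 with $\varepsilon=1/\log T$. Integrating (11) over the shift in (8) gives

$$\frac12\le\frac{4u}\zeta\Big(\sqrt{\lambda/\eta}+o(1)\Big).$$

Since $u$ does not depend on $\lambda$, this is false for small $\lambda$. ■

#### 4.1.2 Automata

**Proposition 8** *No sequence of automata with $m=o(T)$ states is asymptotically minimax.*

**Proof.** Suppose there is one. Apply Proposition 6 with $\varepsilon=\max\{\sqrt{m/T},1/\log T\}$ and $\lambda=1$. The watch turns the automaton into a Markov chain with $m$ transient states and two absorbing states, alarm and quiet. A history $e$ determines an initial distribution that does not depend on $(p,q)$.

We use the forest formula for absorption probabilities (Freidlin and Wentzell, 1984, Chapter 6, Section 3). A *forest* assigns a successor to each transient state without creating a cycle. Its weight is the product of the $m$ corresponding transition probabilities. The probability that a state is absorbed at a given absorbing state is the share of total weight carried by the forests that lead it there.

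Parametrize the segment $\{(p,q)\in[0,1]^2:p-q=d\}$ affinely by $y\in[0,1]$, and put $\theta=\log(y/(1-y))$. Every transition probability is a nonnegative combination of $y$ and $1-y$. Expand all forest weights and divide by $(1-y)^m$. This gives finitely many terms, each a nonnegative constant times $e^{j\theta}$ with $j\in\{0,\dots,m\}$.

Normalize these terms to a probability distribution. Then $h_e=E_\theta g_e$ for a function $g_e$ with values in $[0,1]$ that does not depend on $\theta$. The distribution itself does not depend on $e$. Writing $v(\theta)=\operatorname{Var}_\theta j=\frac d{d\theta}E_\theta j$, we obtain

$$\Big|\frac{dh_e}{d\theta}\Big|=|\operatorname{Cov}_\theta(g_e,j)|\le\tfrac12\sqrt{v(\theta)}\quad\text{for all }e,\qquad\int_{-\infty}^\infty v(\theta)\,d\theta\le m.$$

For $q\in X$, the interval $[q-w,q]$ corresponds to an interval of values of $\theta$ of length at most $Cw$, where $C$ depends only on $\zeta$. By (8), the integral of $\sqrt v$ over it is at least 1. Hence the integral of $v$ over it is at least $1/(Cw)$.

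The set $X$ contains at least $c\varepsilon/(2w)$ points at mutual distance at least $w$. Their intervals do not overlap, so

$$m\ge\frac{c\varepsilon}{2Cw^2}=\frac{c}{2Cu^2}\,\varepsilon T.$$

This contradicts $m\le\varepsilon^2T$ and $\varepsilon\to0$. ■

### 4.2 Sufficient conditions

An automaton has *stopped* once it enters one of two absorbing states, in which it chooses $a$ forever or $b$ forever.

#### 4.2.1 A known level of payoffs

**Lemma 9** *For all $M,\gamma>0$ there is $C$ such that the following holds for large $T$ and every $x\in[\zeta/2,1-\zeta/2]$. Some automaton with at most $C\sqrt T$ states has regret at most $V+\gamma/\sqrt T$ whenever $p$ and $q$ are within $M/\sqrt T$ of $x$. In every problem it stops after at most $CT$ rounds in expectation.*

**Proof.** Since $\Delta\le2M/\sqrt T$, it suffices that the discounted frequency of the worse action exceed that under $\phi^*$ by at most $\gamma/(2M)$. We modify $\phi^*$ in three steps. Each raises this frequency by an arbitrarily small constant, uniformly in $x,p,q$. The parameters of each step are chosen after those of the earlier steps.

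*Step 1: batches.* We use queues, as in the treatment of delayed feedback by Joulani et al. (2013). Let $B=\lceil\rho T\rceil$. Keep a queue of unused payoffs for each action and simulate $\phi^*$ on these queues. When it asks for an action whose queue is empty, choose that action for $B$ rounds and add the payoffs to the queue.

For every $t$, the number of choices of the worse action in the first $t$ real rounds exceeds that in the first $t$ simulated rounds by at most $B$. The discounted frequency is $1/T$ times the expectation of this count at an independent geometric time with mean $T$. So it rises by at most $B/T$. After $K=\lceil\rho^{-2}\rceil$ batches, choose $a$ forever. This adds at most $e^{-1/\rho}$. Take $\rho$ small.

*Step 2: coarse summaries.* Partition a large interval $[-M',M')$ into cells of length $\iota$, and add the two unbounded cells. The *summary* of a batch with $S$ successes consists of its action and the cell containing $(S-Bx)/\sqrt T$.

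Define a new rule that sees only summaries. It chooses the next batch with the conditional probabilities, given past summaries, that the rule of Step 1 has in the problem $(x,x)$. In that problem the two rules generate the same law of summaries.

Under either rule, the likelihood ratio of $(p,q)$ to $(x,x)$ is the product over batches of

$$(y/x)^S\big((1-y)/(1-x)\big)^{B-S},$$

where $y$ is the mean of the action used. The logarithm of this factor is affine in $S$ with slope $O(M/\sqrt T)$. So on histories with the same summaries, all in bounded cells, the ratio varies by a factor of at most $e^{O(KM\iota)}$. By Chebyshev's inequality, unbounded cells are unlikely when $M'$ is large. For large $M'$ and small $\iota$, the two laws of summaries under $(p,q)$ are therefore as close in total variation as we wish.

*Step 3: approximate counting.* The automaton stores the past summaries and the current action, which take boundedly many values. For an integer $\ell\ge4$ it also stores a timer and a counter, both reset at the start of each batch.

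The timer advances with probability $\ell/B$ in each round, and the batch ends at its $\ell$th advance. The length $B'$ of the batch has mean $B$ and variance at most $B^2/\ell$. After a payoff $X$ the counter adds $X-x$, rounded at random and without bias to a neighboring multiple of $1/\ell$. The counter is confined to $[-\ell\sqrt T,\ell\sqrt T]$. Its final value replaces $S-Bx$ in the summary. This takes $O(\sqrt T)$ states.

Couple each such batch with an exact batch by using the same sequence of payoffs. By Kolmogorov's inequality the counter reaches its bounds with probability $O(1/\ell)$. Without the bounds, its expected distance from $S-Bx$ is at most

$$\frac M{\sqrt T}E|B'-B|+\sqrt{E|B'-B|}+\frac{\sqrt B}\ell=O(\ell^{-1/4}\sqrt T).$$

The atoms of $S$ are $O(T^{-1/2})$. So $(S-Bx)/\sqrt T$ is within $\ell^{-1/8}$ of an endpoint of a cell with probability $O(\ell^{-1/8})+o(1)$. For large $\ell$, all $K$ summaries therefore agree with probability close to one.

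Finally, the ends of the batches are displaced by $O(T/\sqrt\ell)$ rounds in expectation. This changes the discounted frequency by $O(1/\sqrt\ell)$. The expected time until stopping is $KB$. ■

#### 4.2.2 Automata

**Proposition 10** *For every $\gamma\in(0,1)$ there is $C$ such that, for large $T$, some automaton with at most $CT$ states has maximal regret at most $V+6\gamma/\sqrt T$. Its stopping time $\Theta$ satisfies $\Delta\,E\Theta\le C\sqrt T$ whenever $\Delta>0$.*

**Proof.** The automaton has three phases. We bound their contributions to regret separately.

*Phase 1 removes large gaps.* Run $\sigma_k$ with $k=\lceil\gamma\sqrt T\rceil$. After each pair a bell rings with probability $1/(\gamma_1T)$. If the test has not stopped by the second ring, move to Phase 2. Sampling in this phase costs at most $k/T\le2\gamma/\sqrt T$.

Stopping at the worse action costs at most $\gamma/\sqrt T$. For $\Delta\ge\gamma^{-3}/\sqrt T$ this follows from Lemma 2. For smaller gaps, note that the phase lasts at most $2\gamma_1T$ pairs in expectation. By Wald's identities the test stops within it with probability at most

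$$\frac{E|Z|}k\le\frac{2\gamma_1T\Delta+\sqrt{2\gamma_1T}}k,$$

where $Z$ is evaluated at the end of the phase. This is below $\gamma^4$ if $\gamma_1$ is small.

Phase 2 is reached with probability at most $E\tau^2/(\gamma_1T)^2\le4k^2/(\gamma_1T\Delta)^2$. So there is $M_1\ge1$ such that

$$\Delta\cdot\Pr(\text{Phase 2 is reached})\le\gamma/\sqrt T\quad\text{if }\Delta>M_1/\sqrt T. \tag{12}$$

The regret bound follows for these gaps. Assume from now on that $\Delta\le M_1/\sqrt T$.

*Phase 2 estimates the level of payoffs.* We use the urn estimator of Samaniego (1973) with a growing urn. An urn holds $N$ balls marked 0 or 1, and initially $N=1$. In each round choose $a$ and replace a random ball by one marked with the payoff. After each round the current stage ends with probability $1/(4N)$. Between stages every ball is duplicated. The last stage uses the largest power of two $N^*\le\gamma_2T$.

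This phase needs $O(T)$ states and at most $8\gamma_2T$ rounds in expectation. With $\gamma_2=\gamma/(8M_1)$ it costs at most $\gamma/\sqrt T$.

Let $z$ be the mean squared difference between $p$ and the share of balls marked 1. One round turns $z$ into at most $(1-1/N)z+1/(2N^2)$. One stage therefore turns it into at most $z/4+1/(2N)$. By induction $z\le1/N$ at the end of each stage.

Round the final share to a multiple $x$ of $1/\lceil\sqrt T\rceil$. By Chebyshev's inequality there is $M_2$ such that $p$ and $q$ are within $M_2/\sqrt T$ of $x$, except with probability $\gamma/M_1$. The exception costs at most $\gamma/\sqrt T$.

*Phase 3 imitates $\phi^*$.* If $x\in[\zeta/2,1-\zeta/2]$, run the automaton of Lemma 9 for $x$, $M_2$ and $\gamma$. Otherwise run $\sigma$. When $x$ is accurate, Lemma 9 and (4) show that this phase costs at most $V+\gamma/\sqrt T$. It needs $O(\sqrt T)$ states for each of $O(\sqrt T)$ values of $x$.

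The costs add up to at most $V+6\gamma/\sqrt T$.

For any gap, the paired tests contribute at most $2k+2k_0$ to $\Delta\,E\Theta$. The remaining parts last $O(T)$ rounds in expectation if they are reached. Together with (12) this gives $\Delta\,E\Theta=O(\sqrt T)$. ■

#### 4.2.3 Round memory

We now let the decision-maker write the state of this automaton into her own choices from time to time.

**Proposition 11** *There is a constant $C_1$ with the following property. For every $\gamma\in(0,1)$ there is $C$ such that, for large $T$ and all $n\ge C_1\log T$,*

$$V_n^{\rm rounds}\le V+\frac1{\sqrt T}\Big(7\gamma+C\,\frac{\log T}n\Big).$$

**Proof.** The automaton of Proposition 10 has fewer than $T^2$ states. Name each by $j=\lceil2\log_2T\rceil$ bits, and write a bit as $ab$ or $ba$. The *record* of a state is the action sequence

$$aaaa\ \ baaab\ \ (\text{the }j\text{ bits})\ \ aaaa,$$

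of length $2j+13$.

Run the automaton for $\lfloor n/2\rfloor$ rounds. Then suspend it and play the record of its current state, ignoring the payoffs. Repeat this cycle. Once a record shows that the automaton has stopped, choose its final action forever. Take $C_1$ so large that $2(2j+13)\le n/2$.

In the automaton's own play, every maximal run of $a$ has length one or at least four. Indeed, paired tests alternate, and Phase 2 and each batch last at least four rounds. Runs of $a$ inside the bits have length at most two, and runs that include an end of a record have length at least four. So $baaab$ occurs only at its designated place, and records can be recognized in the window.

By the Markov property, the distribution of the next action given the history depends only on the last complete record and the rounds after it. It depends neither on $(p,q)$ nor on the date. Before the first record is complete, the whole history is visible. After that, the last complete record lies in the window for as long as records are being written. A full window without a complete record therefore shows that the automaton has stopped, and the rule repeats its last action. Hence the rule has $n$ round memory.

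Postponing the automaton's rounds cannot raise their discounted contribution to regret. The records add at most

$$\frac\Delta T(2j+13)\Big(\frac{E\Theta}{\lfloor n/2\rfloor}+1\Big)=O\Big(\frac{\log T}{n\sqrt T}+\frac{\log T}T\Big).$$

The claim follows from Proposition 10. ■

**Proof of Theorem 1.** Both sufficiency statements follow from (3) and Propositions 10 and 11, since $\gamma$ is arbitrary.

If $n/\log T$ does not tend to infinity, it is bounded along a subsequence. Proposition 7 then rules out $V_n^{\rm rounds}/V\to1$.

If no $c$ as in (ii) existed, taking $c=1/i$ for $i=1,2,\dots$ would produce an asymptotically minimax sequence of automata with $o(T)$ states. This contradicts Proposition 8. ■

The lower bounds cannot be seen at the level of orders of magnitude.

**Corollary 12** *Maximal regret $O(V)$ can be achieved with $O(\sqrt T)$ states, and also with $O(\log T)$ rounds of memory. Neither amount suffices for maximal regret $(1+o(1))V$.*

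**Proof.** Use the paired test $\sigma$, Proposition 11 with $n=\lceil C_1\log T\rceil$, and Theorem 1. ■

## 5 Conclusion

A patient decision-maker with two actions and no clock can come arbitrarily close to minimax regret, in relative terms, while recalling a vanishing share of her horizon. She can do so exactly when the number of remembered rounds grows faster than the logarithm of that horizon. Measured in states, the critical size is the horizon itself. In both cases the obstacle to using less memory is the need to keep evaluating an action after apparently having settled on it.

Some questions remain. We have not decided whether $CT$ states are enough for some large constant $C$. The lower bounds use compactness and give no numerical value for the percentage lost. We have also not treated more than two actions, or rules that may depend on the date. Proposition 6 places no restriction on memory and so applies to date-dependent rules as well.
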